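# Two Hops Suffice: Directional Graph Neural Networks Are Universal on Sparse Molecular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional graph neural networks (GNNs) keep one invariant embedding per directed edge and exchange messages within a cutoff. Existing guarantees for such models require either a fully connected graph or atoms in generic position. Molecular graphs are sparse, and molecules are often symmetric. In this work we remove both assumptions for the two-hop message passing scheme of GemNet. Suppose the interaction cutoff is at least twice the embedding cutoff. We prove that the scheme then distinguishes all molecules whose graph is connected, is not a star, and has no planar atom with two collinear bonds. If every atom has three non-coplanar bonds, it is a universal approximator for rotationally equivariant predictions, including chiral ones. The main step shows that local invariant messages locate a global center of the molecule. Counterexamples show that the guarantee fails with one-hop messages, with unsigned dihedral angles, and with equal cutoffs.

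## 1 Introduction

Gasteiger, Becker, and Günnemann [1] derived GemNet from a model that stores a function on the sphere at each atom. They sample this function in the directions of the atom's neighbors, its *mesh*, which results in two-hop message passing between directed edges. Their universality theorems concern the model before sampling, and they caution that sampling may lose the guarantee. The loss could be severe, since a carbon atom in a bond graph provides at most four samples.

Later results cover two special situations. Li et al. [9] proved that GemNet distinguishes all point clouds when both of its cutoffs are infinite. Sverdlov and Dym [12] treated sparse graphs with generic coordinates. The first result gives up locality, and the second does not give uniform approximation near symmetric configurations. Combining sparsity and symmetry poses a problem that appears in neither. An edge embedding sees its surroundings only up to rotation about the edge, and equal embeddings prevent it from telling its neighbors apart. Correctly recognized fragments could therefore be assembled in a wrong relative orientation.

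We show that two-hop messages exclude this. The graph can be as sparse as a tree, and the molecule can have any symmetry. Our condition on the cutoffs, $c_{\rm int}\ge 2c_{\rm emb}$, is met by the values 10 Å and 5 Å used in [1]. Our contributions are:

- **Completeness on sparse graphs** without a genericity assumption. This includes every connected non-star bond graph with no straight bond angle.
- **Universality with three directions per atom** for rotationally equivariant predictions. The mesh never has to be refined.
- **Counterexamples** that give the second hop, the sign of the dihedral angle, and the second cutoff a provable role.

## 2 Related work

**Equivariant networks.** Dym and Maron [3] proved universality using representations of unbounded degree. Villar et al. [4] expressed equivariant outputs through invariant coefficients, an idea we use for forces. Dym et al. [10] recently obtained completeness with vector features. Their model uses centered coordinates and all-to-all messages.

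**Invariant networks on complete graphs.** Message passing with distances is incomplete [5, 6], while embeddings of all atom pairs are complete [7, 8]. Li et al. [9] extended this to DimeNet [2] and GemNet with infinite cutoffs, up to reflections and at constant depth. We take two ideas from Delle Rose et al. [7]: using a barycenter as an additional reference point, and the reflection argument of Lemma A. They compute the barycenter from all pairwise distances, which a sparse model does not have.

**Sparse graphs.** Joshi et al. [11] bounded the expressiveness of sparse models by a geometric Weisfeiler–Leman test. Sverdlov and Dym [12] characterized generic completeness. They also showed that idealized injective *equivariant* aggregation separates point clouds on connected graphs. The models studied here pass only invariant scalars. Torsion angles have been used to encode conformations [13] and chirality [14]. The argument of [13] selects nearest neighbors as references, which is ambiguous at symmetric atoms [9]. Extending a local congruence from site to site, as we do, goes back to the local theorem for regular point systems [15].

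## 3 Universality of two-hop message passing

**Preliminaries.** A *molecule* $X$ consists of finitely many distinct points $a\in\mathbb R^3$ with types $z_a$, and two graphs on these atoms. The edges of the first graph carry embeddings. We call them *bonds*, write $N(a)$ for the neighbors of $a$, and call the directed bond $(c,a)$ a bond *at* $a$. The second is the interaction graph, with neighborhoods $N^{\rm int}(a)$. We assume throughout that

$$\text{atoms joined by a path of one or two bonds interact.}\tag{1}$$

For cutoff graphs, $c_{\rm int}\ge2c_{\rm emb}$ implies (1). A *congruence* is an isometry that preserves types and bonds. It is *proper* if it preserves orientation.

An atom with one bond is a *leaf*, and an atom with more is *inner*. An inner atom is *spatial* if its bond vectors span $\mathbb R^3$, and *flat* otherwise. A molecule is **admissible** if

- its bond graph is connected and has at least two inner atoms, and
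- no flat atom has two collinear bonds.

Spatial atoms are unrestricted. Ideal tetrahedral, octahedral, and trigonal planar atoms are all allowed.

**Color refinement.** Let $[c,a,b,d]$ record a tuple of atoms up to proper rigid motions, together with which of them are bonded. For cutoff graphs this is equivalent to three distances, two angles, and the signed dihedral angle. Start from $\chi_0(c,a)=(z_c,z_a,|c-a|)$ and set

$$\begin{aligned}\chi_{t+1}(c,a)=\Big(&\chi_t(c,a),\ \chi_t(a,c),\ \{\!\{(\chi_t(d,a),[c,a,d]) : d\in N(a)\setminus\{c\}\}\!\},\\ &\{\!\{(\chi_t(d,b),[c,a,b,d]) : b\in N^{\rm int}(a)\setminus\{c\},\ d\in N(b)\setminus\{a,c\}\}\!\}\Big).\end{aligned}\tag{2}$$

These are GemNet's symmetric, one-hop, and two-hop interactions with injective aggregation. As in [1], overlapping quadruplets are excluded and no embedding of the middle pair $a,b$ enters a two-hop message.

On two molecules with at most $m$ bonds each, the partition into colors is stable after $4m$ rounds. We write $\chi$ for the stable coloring. The color $\chi(a)$ of an atom is the multiset of colors of the bonds at it. All proofs are in the appendix.

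**Theorem 1.** *Let $X$ and $X'$ be admissible. If an atom of $X$ and an atom of $X'$ have the same color, then $X$ and $X'$ are congruent. The congruence can be chosen proper in each of the following cases:*

1. *$X$ has no nontrivial rotational symmetry.*
2. *$X$ has a flat atom whose neighbors do not form a regular polygon centered at it, for example an atom with two bonds.*

When all meshes span $\mathbb R^3$, the colors are as fine as the symmetry allows.

**Theorem 2.** *Let $X$ and $X'$ have connected bond graphs and only spatial atoms. Two directed bonds have the same color if they are related by a proper congruence that also preserves interactions. Conversely, any two directed bonds of the same color are related by a proper congruence.*

**Networks.** Now let both graphs be defined by cutoffs. Let $u$ be a continuous envelope that is positive below $c_{\rm emb}$ and zero elsewhere. A *two-hop network* starts from $\boldsymbol m^0_{ca}=u(|c-a|)\,U_0(z_c,z_a,|c-a|)$ and computes

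$$\boldsymbol m^{t+1}_{ca}=u(|c-a|)\,U_{t+1}\Big(\boldsymbol m^t_{ca},\ \boldsymbol m^t_{ac},\ \sum_d F^{\rm T}_t(c,a,d)\,\boldsymbol m^t_{da},\ \sum_{b,d}F^{\rm Q}_t(c,a,b,d)\,\boldsymbol m^t_{db}\Big).\tag{3}$$

The sums range as in (2), and the updates $U_t$ are continuous. The matrix-valued filters are continuous and invariant under proper motions, and $F^{\rm Q}_t$ vanishes for $|a-b|\ge c_{\rm int}$. This is GemNet's scheme with unrestricted filters and updates. Any families that are dense on compact sets can replace them. After $L$ layers, the energy and the direct forces are

$$E=\sum_a U\Big(\sum_c\boldsymbol m^L_{ca}\Big),\qquad \boldsymbol F_a=\sum_c(\boldsymbol w^\top\boldsymbol m^L_{ca})\,(c-a).$$

**Theorem 3.** *Let $c_{\rm int}\ge2c_{\rm emb}$. Let $K$ be a compact set of $n$-atom molecules with types from a finite set and at most $m$ bonds each, and let $L=4m$.*

1. *Suppose there are radii $r(z,z')\le c_{\rm emb}$ such that every molecule in $K$ is admissible when only pairs with $|a-b|<r(z_a,z_b)$ count as bonds. Then $E$ can approximate, uniformly on $K$, every continuous function that is invariant to isometries and permutations.*
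2. *Suppose every molecule in $K$ has a connected bond graph and only spatial atoms. Then the same holds for functions that are only invariant to proper motions and permutations. Moreover, $\boldsymbol F$ can uniformly approximate every continuous map $K\to\mathbb R^{3\times n}$ that is invariant to translations and equivariant to rotations and permutations.*

By part 1, it suffices to check admissibility on the covalent bonds, however large the cutoff is. The spanning condition in part 2 cannot be dropped, since $\boldsymbol F_a$ always lies in the span of the bonds at $a$. At bounded density each layer uses $O(n)$ messages.

## 4 From local messages to global geometry

**Transporting vectors.** A spatial atom can store a vector through its inner products with the mesh. A two-hop message contains the inner product of a bond at $a$ with a bond at $b$, so it can re-express this vector in another mesh. Most flat atoms can do the same, using the signed dihedral angle for the normal component. The scheme can thus apply a graph Laplacian to vector fields. Inverting this Laplacian gives every atom its distance to one common center.

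**Removing reflections.** A bond that does not point at the center defines a frame together with it. In this frame, the bond sees every nearby skew bond at its exact position. It sees the remaining bonds up to one reflection. We show that these reflections cannot be combined consistently into a different molecule, so a match of one mesh spreads along the bonds.

**Crossing the center.** If an atom sits at the center, none of its bonds defines a frame. Its neighbors then have to communicate directly, which (1) allows. We treat this case through the classification of finite rotation groups. Only one tetrahedral arrangement remains ambiguous, and only up to a global reflection.

## 5 Ablations

Removing any of the following ingredients breaks Theorem 1.

**Proposition 1.** *In each of these settings there are non-congruent molecules with the same multiset of colors:*

1. *admissible molecules, without two-hop messages;*
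2. *admissible molecules, with unsigned dihedral angles;*
3. *admissible molecules, with $c_{\rm int}=c_{\rm emb}$, or even $c_{\rm int}=1.5\,c_{\rm emb}$, in place of (1);*
4. *molecules whose bond graph is a star;*
5. *connected molecules that contain flat atoms with collinear bonds.*

*Moreover, there is an admissible chiral molecule with the same colors as its mirror image.*

**Limitations.** Our results concern finite molecules. The depth grows linearly with the number of bonds, and we give no bound on the width. We approximate energies and direct forces, and make no claim about gradients of the energy. We do not classify all exceptions to chirality in Theorem 1, and we leave cutoff ratios between 1.5 and 2 open. An implementation that discards the sign of the dihedral angle is not covered.

## 6 Conclusion

Two-hop message passing remains universal after the sphere is replaced by a few bond directions and all interactions are cut off. It needs neither dense graphs, nor generic coordinates, nor equivariant hidden features. The guarantee does depend on the second hop and the second cutoff, which distinguish GemNet from earlier directional models.

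## A Meshes and views

In App. A–E the molecules $X,X'$ are admissible, and they may be two copies of one molecule. The *mesh* of an atom is the set of colored bonds at it. By stability, $\chi(c,a)$ determines $\chi(a,c)$, $\chi(a)$, $\chi(c)$, and both multisets in (2). We apply words such as *skew* and *coplanar* to bonds by referring to their lines.

Proper motions do not change colors, so we may superimpose the molecules. A colored bond is *matched* if it belongs to both. An atom is *settled* if it belongs to both and has the same mesh in both. An isometry $g$ matches a bond or settles an atom if its image has this property for $gX$ and $X'$, where $gX$ keeps the colors of $X$.

**Lemma A.** *Let $\chi(c,a)=\chi(c',a')$. Let $\ell,\ell'$ be oriented lines through $a,a'$ such that bonds of equal color at these atoms have equal components along the respective lines. Then some isometry carries $\ell$ to $\ell'$, $(c,a)$ to $(c',a')$, and the mesh of $a$ to that of $a'$.*

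*Proof.* A bond on the line is determined by its color, so we may assume that $c\notin\ell$. Every other bond is determined by its color and azimuth. One-hop messages give differences of azimuths up to sign.

Place $c,c'$ at azimuth $0$. Let $\delta$ be the least positive azimuthal distance from $c$ to another bond. If there is none, we are done. Otherwise both meshes have bonds of one color at distance $\delta$. Reflect so that both are at $+\delta$.

For each color, the difference of the indicator functions of the two meshes is odd under the reflections at $0$ and at $\delta$. It vanishes on $[0,\delta]$, and repeated reflections of this arc cover the circle. ∎

**Lemma B.** *If $a$ is flat and $\chi(c,a)=\chi(c',a')$, then $a'$ is flat, and a proper motion carries the mesh of $a$ to that of $a'$ and $c$ to $c'$.*

*Proof.* It suffices to show that $a'$ is flat. We can then apply Lemma A to the normal lines and reflect in the plane if necessary.

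Let $C,C'$ be the unit directions of one color class at $a,a'$. Colors determine the inner product of each bond with $\sum C$ or $\sum C'$, and hence the lengths of these sums. If the sums are nonzero, Lemma A applies to their lines and we are done.

Suppose they vanish. By Lemma A, $C$ is an orbit of the planar symmetry group of the mesh. No two bonds at $a$ are collinear, so the rotations in this group form a subgroup of odd order $k\ge3$. Thus $C$ consists of one or two regular $k$-gons, and the mean of $(v^\top w)^2$ over $w\in C$ is $1/2$ for each bond direction $v$ at $a$. The same holds at $a'$. The mean $A$ of $ww^\top$ over $C'$ therefore satisfies

$$\operatorname{tr}A=1,\qquad \operatorname{tr}A^2=\tfrac12,\qquad v^\top Av=\tfrac12\ \text{ for all bond directions } v \text{ at } a'.$$

If $A$ is singular, its eigenvalues are $\frac12,\frac12,0$ and $a'$ is flat.

Otherwise the two largest eigenvalues have sum less than $1$. Every $v$ then makes an angle below $45^\circ$ with the line of a top eigenvector. So $C'$ splits into two caps, with acute angles within a cap and obtuse angles across. Both caps are nonempty since $\sum C'=0$. They have equal size since all elements see the same angles. Hence $|C|=2k$ and each cap has $k$ elements.

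Since $C$ is not a regular $2k$-gon, each of its elements has a unique nearest element, at a common acute angle. The same holds in $C'$. This gives a perfect matching on a cap of odd size, a contradiction. ∎

In particular, the color of an atom determines whether it is a leaf, flat, or spatial.

Call $b$ *near* $a$ if $b=a$ or $b\in N^{\rm int}(a)$. The *view* of $a$ is the set of colored bonds $(d,b)$ with $b$ near $a$. We give such a bond the tag 0 if $b=a$, the tag 1 if $b\in N(a)$, and the tag 2 otherwise. For a common atom $a$, let $\nu_a$ be the indicator function of its view in $X$ minus that in $X'$.

**Lemma C.** *If $\chi(c,a)=\chi(c',a')$, there is a bijection between the views of $a$ and $a'$ that preserves colors, tags, and the proper congruence class of $(c,a,b,d)$. In particular, if $(c,a)$ is matched, then $\nu_a$ sums to zero over every orbit of the rotations about the line $ca$.*

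*Proof.* Two-hop messages cover the quadruplets of distinct atoms. One-hop messages to $(c,a)$ cover the cases $b=a$ and $d=a$, and those to $(a,c)$ cover $b=c$ and $d=c$. The bonds $(c,a)$ and $(a,c)$ themselves correspond to $(c',a')$ and $(a',c')$. ∎

Call a flat atom *regular* if its neighbors all have one color and form a regular polygon centered at it. This polygon has odd order. For a flat atom $a$, let $\rho_c$ be the half-turn about the line $ac$. We will use the following fact:

**(R)** *If a nonempty set of equally colored neighbors of $a$ is invariant under all $\rho_c$, $c\in N(a)$, then it equals $N(a)$ and $a$ is regular.*

Indeed, the $\rho_c$ then act on the plane as a finite dihedral group of order $2k\ge4$. Every neighbor lies on a mirror, so the set contains a regular $k$-gon. No two bonds are collinear, so $k$ is odd. The $k$-gon then meets every mirror, which leaves no room for other neighbors.

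**Lemma D.** *Let $a$ be flat and settled. Then either all its neighbors are settled, or none is and $a$ is regular. In the second case the tag-1 part of $\nu_a$ is invariant under the rotations of the polygon.*

*Proof.* Let $f$ be a bond at $b\in N(a)$, and let $c\ne b$ be another neighbor. A rotation about $ac$ that keeps $b$ in the plane is the identity or $\rho_c$. Lemma C thus gives $\nu_a(\rho_cf)=-\nu_a(f)$. The unsettled neighbors of any one color are therefore invariant under all $\rho_c$, and (R) applies.

In an odd polygon, the rotation from $b$ to $b'$ is a product of two such half-turns, which move $b$ to a third neighbor and then to $b'$. This gives the invariance. ∎

## B Locating a center

Call the spatial atoms and the non-regular flat atoms *carriers*. All neighbors of a regular atom are carriers. If they were leaves, the graph would be a star. If they were regular, then by induction every atom would be regular, which is impossible at a vertex of the convex hull. Hence every bond has a carrier as an endpoint.

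**Lemma E.** *Let $o$ be the mean of the carriers of a molecule. Then $\chi(c,a)$ determines $|a-o|$ and $|c-o|$. A proper motion that carries the mesh of one carrier to that of another also carries $o$ to $o'$.*

*Proof.* Call a vector field $v$ on the carriers of both molecules *visible* if:

- **(S)** at spatial atoms $a$, the number $v_a^\top(c-a)$ depends only on $\chi(c,a)$;
- **(F)** every proper motion between the meshes of flat carriers $a,a'$ carries $v_a$ to $v_{a'}$.

*Step 1: spatial atoms can send $v$.* Let $b$ be spatial, let $B$ be the Gram matrix of its bonds, and set $h_d=v_b^\top(d-b)$. Then

$$v_b=\sum_{d\in N(b)}\alpha_{db}\,(d-b),\qquad\alpha=B^+h.\tag{4}$$

By stability of the one-hop messages, multiplication by $B$ preserves functions of the color. The pseudoinverse $B^+$ is a polynomial in $B$, and one polynomial serves all the finitely many atoms. So $\alpha_{db}$ depends only on $\chi(d,b)$. In particular, the conclusion of (F) also holds at spatial atoms.

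*Step 2: flat carriers can send $v$.* Let $b$ be a flat carrier with unit normal $n$. For $a,d\in N(b)$ set $\tau(a,d)=(\chi(a),|a-b|,\angle abd)$. We claim that, for every $a\in N(b)$,

$$v_b=\sum_{d\in N(b)}\Big(\alpha_{db}\,(d-b)+\beta_{db}(\tau(a,d))\,(d-b)\times(a-b)\Big),\tag{5}$$

where $\alpha_{db}$ and the function $\beta_{db}$ depend only on $\chi(d,b)$.

The choice $\alpha=B^+h$ gives the in-plane part. The normal part is a linear system for $\beta$ with one equation per neighbor $a$. A linear dependence $w$ among these equations satisfies

$$\sum_{a:\ \tau(a,d)=\tau}w(a)\ n^\top\big((d-b)\times(a-b)\big)=0\qquad\text{for all }d,\tau .$$

For $a\neq d$ the cross product is nonzero, and the only other possible term in its sum is $\rho_da$. So the support of $w$ within one atom color is invariant under all $\rho_d$. By (R), $w=0$.

The system is thus solvable. Both its minimum-norm solution and $\alpha$ are preserved by proper motions between meshes, by (F). Lemma B now proves the claim.

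*Step 3: a Laplacian.* Define a multigraph on the carriers by joining

- any two interacting spatial atoms,
- any two bonded carriers that are not both spatial, and
- any two flat carriers, once for each common regular neighbor.

The neighbors of a regular atom are all spatial or all flat. By (1), this multigraph is therefore connected on each molecule. Let $\Delta$ be its Laplacian and $x$ the field of positions. We claim that $\Delta x$ is visible, and that $\Delta v$ is visible whenever $v$ is.

For (S), consider a bond $(c,a)$ at a spatial atom. Colors and tags identify the bonds at multigraph neighbors $b$ within the view of $a$. By (4) and (5), $\sum_b v_b^\top(c-a)$ is a sum over this view. Each term depends only on $\chi(a)$ and the data preserved in Lemma C. The same holds for the degree of $a$ and for $\sum_b(b-a)^\top(c-a)$, if each bond at $b$ has weight $1/|N(b)|$.

For (F), superimpose the meshes of two flat carriers. By Lemma D, this settles their neighbors, and then also the neighbors of every regular neighbor. The motion thus carries multigraph neighbors to multigraph neighbors, together with their meshes and hence their vectors. This proves the claim.

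*Step 4.* Since $\Delta^+$ is a polynomial in $\Delta$, the field $v=\Delta^+\Delta x$ is visible. It equals $v_a=a-o$. This gives the second assertion. By (4) at spatial atoms, and by Lemma B at flat carriers, $\chi(c,a)$ determines $|v_a|$ and $v_a^\top(c-a)$. This gives the first assertion, after reversing the bond if $a$ is not a carrier. ∎

## C Extending a local match

From now on both centers are at the origin. A bond is *radial* if its line contains $0$. For a nonradial bond $e$, let $P_e$ be the plane through $e$ and $0$, and let $\sigma_e$ be the reflection in $P_e$. By Lemma E, any two nonradial bonds of one color are related by exactly one rotation about $0$.

**Lemma F.** *Let $e=(c,a)$ be matched and nonradial.*

1. *$\nu_a(\sigma_ef)=-\nu_a(f)$ for all $f$.*
2. *$\nu_a(f)=0$ if $f$ is skew to $e$.*
3. *Every atom near $a$ that lies in $P_e$ but not on the line of $e$ is settled.*

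*Proof.* Let the bijection of Lemma C send $f$ to $f'=Rf$, where $R$ is a rotation about $e$. The endpoints of $f$ and $f'$ have the same norms. So the five-point configurations $(0,e,f)$ and $(0,e,f')$ have equal distances, and $f'\in\{f,\sigma_ef\}$. This gives part 1.

The points $0$ and $R^{-1}0$ have equal distances to the endpoints of $e$ and $f$. If these four endpoints are not coplanar, then $R$ fixes $0$ and is the identity. This gives part 2.

In part 3, every bond at the atom is skew to $e$ or fixed by $\sigma_e$. ∎

**Lemma G.** *If a spatial atom $a\ne0$ is settled, then so are its neighbors.*

*Proof.* Suppose that $f=(d,b)$, with $b\in N(a)$, is an unmatched bond, say of $X$. The bond $e=(a,b)$ is matched, so $f$ is not on its line by Lemma C. Let $Q$ be the plane $abd$.

By Lemma F.2, all nonradial bonds at $a$ lie in $Q$. Since $a$ is spatial, it has a radial bond $r$ outside $Q$. Thus $0\notin Q$, and the nonradial bonds at $a$ span $Q$. For each such bond $y$, the bond $\sigma_yf$ is unmatched too, so the same reasoning puts it in $Q$. Hence $\sigma_yQ=Q$ and $P_y\perp Q$. Two noncollinear choices of $y$ show that $Q$ is perpendicular to the line $0a$.

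The rotation $\sigma_e\sigma_f$ matches $f$ with the bond $\sigma_ef$ of $X'$, which is skew to $r$. Apply Lemma F.2 to this superposition. It shows that $X$ contains $\sigma_f\sigma_e r=\sigma_fr$, at the neighbor $\tilde a=\sigma_fa$ of $b$. So $\chi(\tilde a)=\chi(a)$. The nonradial bonds at $\tilde a$ are therefore perpendicular to $0\tilde a$ and span $\tilde Q=\sigma_fQ$.

Return to the original superposition. The planes $Q$ and $\tilde Q$ meet in the line of $f$, so $e$ meets $\tilde Q$ only at $b$. Every line in $\tilde Q$ that misses $b$ is thus skew to $e$.

Let $y\subset\tilde Q$ be a bond of $X$ at $\tilde a$, off the line $\tilde ab$. By Lemma F.2 it is matched, and $\tilde a$ is bonded to $b$ in $X'$ as well. Since $\nu_{\tilde a}(f)=1$ with tag 1, we get $\nu_{\tilde a}(\sigma_yf)=-1$. Hence $b_2=\sigma_yb\ne b$ is a neighbor of $\tilde a$ in $X'$. By Lemma F.1 with tag 0, both molecules have equally many neighbors of $\tilde a$ in $\{b,b_2\}$. So $b_2$ is also a neighbor in $X$, and $\sigma_yf$ is unmatched.

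By (1), $b_2$ is near $b$. So $\sigma_yf\subset\tilde Q$ is not skew to $e$, and its line passes through $b$. This line is $bb_2$, which is $\sigma_y$-invariant and perpendicular to $y$. It is therefore the line of $f$, and $f\perp y$.

The line of $f$ misses $\tilde a$, so $(b_2,\tilde a)$ is another valid choice of $y$. It is then perpendicular to $f$ too, and hence collinear with $y$. This makes $b_2$ a fixed point of $\sigma_y$, a contradiction. ∎

We write $\mathsf T,\mathsf O,\mathsf I$ for the tetrahedral, octahedral, and icosahedral rotation groups. The subgroup $V\subset\mathsf T$ consists of the identity and three mutually perpendicular half-turns.

**Lemma H.** *Suppose that $0$ is an inner atom, and that $e$ is a matched nonradial bond at a neighbor $c$ of $0$. Then $0$ is settled, and one of the following holds.*

1. *All neighbors of $0$ are settled.*
2. *The inner neighbors of $0$ form a regular tetrahedron $Vc$, and $c$ is not settled. The reflection $\sigma_e$ normalizes $V$ and preserves the mesh of $0$. In each molecule, the unmatched bonds at $Vc$ form a nonempty $V$-invariant set.*

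*Proof.* The atom $0$ is settled by Lemma F.3. By Lemma D we may assume that it is spatial or regular. Let $\Gamma$ be the rotation group of its mesh. Let $\nu$ be the tag-1 part of $\nu_0$, and assume that its support $U$ is nonempty. Radial bonds at neighbors of $0$ are matched by Lemma C, so the elements of $U$ are nonradial.

Bonds at neighbors of $0$ are recognized by their colors, and by (1) all of them are in the view of $c$. Lemma F therefore gives:

$$U\text{ is }\sigma_e\text{-invariant, and each of its elements is coplanar with }e.\tag{6}$$

The rotation between two such nonradial bonds of one color settles $0$, by Lemma F.3, so it lies in $\Gamma$. For every neighbor $q$ of $0$, with stabilizer $\Gamma_q$, Lemma C thus becomes

$$\sum_{\gamma\in\Gamma_q}\nu(\gamma f)=0\qquad\text{for all }f.\tag{7}$$

Hence every $\Gamma_q$ is nontrivial, and $\Gamma$ is dihedral, $\mathsf T$, $\mathsf O$, or $\mathsf I$. We use two elementary facts.

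**(P)** The function $\nu$ cannot be odd under three mutually perpendicular half-turns, since their product is the identity. This excludes the dihedral group of order 4. It also excludes stabilizers of order 2 in $\mathsf T$ and $\mathsf I$.

**(T)** Let $b\neq\bar b$ lie on a line through $0$. At each of them, take two nonradial lines $f$ with different planes $P_f$. Then at most one nonradial line is coplanar with all four. Indeed, such a line passes through $b$ or lies in the plane of the first pair, and likewise for $\bar b$. The first plane misses $\bar b$ and the second misses $b$. So the line is their intersection.

*Case 1: $\Gamma$ is dihedral of order $2k\ge6$.* Let $t$ generate the rotations about the main axis. Some bond at $0$ is equatorial; let $\rho$ be the half-turn about it. By (7), $\nu$ is odd under $\rho$ and under $t\rho t^{-1}=t^2\rho$, so it is $t^2$-invariant.

If $k$ is odd, $\nu$ is $t$-invariant. If $k$ is even, then $0$ is spatial and has a bond on the main axis, so $\nu$ is odd under $t$. It is then even under $t\rho$, whose axis can carry no bond. In both cases $U$ is $\Gamma$-invariant, and all equatorial bonds at $0$ lie on conjugate axes.

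For $f\in U$, every line of $\Gamma e$ is coplanar with every line of $\Gamma f$. By (T), neither $e$ nor $f$ is at an atom on the main axis. So some $f\in U$ is at an atom on the line $0c$. By Lemma F.3 this atom is $c$.

The atoms that carry $U$ span the equatorial plane and are permuted by $\sigma_e$. Hence $P_e$ is this plane or is perpendicular to it. In the first case one of the $k$ atoms $t^jc$ is off the line of $e$. It is settled by Lemma F.3, although it carries $t^jf\in U$.

In the second case let $\ell$ be the normal to $P_e$ through $c$. The bond vectors of $f$ and $\sigma_ef$ differ by a nonzero vector along $\ell$. As $te$ is coplanar with both bonds, it is coplanar with $\ell$. But $\ell$ lies in the equatorial plane, and $te$ crosses this plane transversally at $tc\notin\ell$. So Case 1 is impossible.

*Case 2: $\Gamma=\mathsf O$ and all stabilizers have order 4, or $\Gamma=\mathsf I$ and all have order 5.* The orbit $\Gamma c$ contains an antipodal pair on each of these axes. In both molecules, each of its atoms carries a bond of color $\chi(e)$. Applying Lemma F.3 twice shows that one matched nonradial bond at a neighbor on an axis settles all neighbors on that axis. In particular, there is a matched nonradial bond $e'$ at $-c$.

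Take an axis that carries an element of $U$, with atoms $\pm b\in\Gamma c$. No nonradial bond at $\pm b$ is matched. At each of these two atoms, $U$ thus contains two bonds of color $\chi(e)$, one from each molecule, related by a nontrivial element of $\Gamma_b$. All four are coplanar with $e$ and $e'$.

By (T), one pair, say at $b$, has a common plane through $0$ and is therefore related by a half-turn. So $\Gamma=\mathsf O$. If this pair lies on two different lines, then $e$ passes through $b$ or lies in their plane. Either way $\pm b\in P_e$, and Lemma F.3 settles one of them. So the pair lies on one line, which is perpendicular to $0b$. Consequently every bond of color $\chi(e)$ is perpendicular to its axis.

Choose coordinates with $c=(0,0,1)$ and $b=(1,0,0)$, and let $e$ have direction $(\alpha,\beta,0)$. At $(\pm1,0,0)$ the only perpendicular line that is coplanar with $e$ has direction $(0,\pm\beta,\alpha)$. At $(0,\pm1,0)$ it has direction $(\pm\alpha,0,\beta)$. No quarter-turn about the third axis carries one of these four lines to another.

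Let $f\in U$ have color $\chi(e)$ and lie at $\pm b$. No quarter-turn keeps $f$ in $U$. We have just seen this for the third axis. A quarter-turn about the first axis gives a different line at the same atom, and one about the second moves $f$ to a settled atom. By (7), the restriction of $\nu$ to this color at $\pm b$ is odd under all three coordinate half-turns. This contradicts (P).

*Case 3: the remaining polyhedral cases.* Suppose first that some stabilizer has order 3. All subgroups of order 3 are conjugate, so $(1+t+t^2)\nu=0$ for every $t\in\Gamma$ of order 3. Summing over the four such subgroups of a tetrahedral group gives

$$4\nu=-\Big(\sum_{v\in V}v\Big)(t+t^2)\nu .$$

So $\nu$ is $V$-invariant. In $\mathsf I$ the conjugates of $V$ generate the group, which would force $\nu=0$. In $\mathsf O$, an additional stabilizer of order 4 makes $\nu$ odd under all quarter-turns, so $U$ is $\mathsf O$-invariant. A stabilizer of order 2 in $\mathsf O$ always makes $U$ invariant, since the conjugates of this half-turn generate $\mathsf O$.

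We are left with $\Gamma\in\{\mathsf T,\mathsf O\}$ and one of two situations. Either $U$ is $\mathsf T$-invariant, or all stabilizers have order 3. Take coordinates along the axes of $V$, and let $t$ permute them cyclically. In both situations, each $\mathsf T$-orbit that meets $U$ contains some $f$ with $Vf\cup Vtf\subset U$.

Describe a line through $p$ with direction $w$ by the Plücker pairs $\zeta_i=(w_i,(p\times w)_i)$, $i=1,2,3$. For a nonradial line they span $\mathbb R^2$. Two lines are coplanar exactly when $\sum_i\langle\zeta_i,\zeta_i'\rangle=0$, where $\langle(x,y),(x',y')\rangle=xy'+yx'$.

Let $\zeta$ describe $f$ and $\zeta'$ describe $e$. The matrices in $V$ span all diagonal matrices, so (6) gives

$$\langle\zeta'_i,\zeta_i\rangle=\langle\zeta'_i,\zeta_{i+1}\rangle=0\qquad(i\bmod 3).$$

At least two of the $\zeta_i'$ are nonzero, say $\zeta'_1$ and $\zeta'_2$. Since the $\zeta_i$ span $\mathbb R^2$, this forces $\zeta_2=0$, and then $\zeta_3'=0$. If $t^2f$ were in $U$ too, all $\zeta_i'$ would vanish. So $U$ is not $\mathsf T$-invariant, and all neighbors of $0$ lie on the diagonals $(\pm1,\pm1,\pm1)$.

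Let $f$ be at the atom $p$. The equation $\zeta_2=0$ says that $f$ meets the second axis at a right angle. So we can take $\zeta_1=(p_1,\,p_2p_3)$. Likewise $e$ meets the third axis at a right angle, and $\zeta_1'=(c_1,\,-c_2c_3)$. Now $\langle\zeta_1',\zeta_1\rangle=0$ reads $p_2p_3/p_1=c_2c_3/c_1$, which means $Vp=Vc$.

Thus $U$ is carried by exactly the four atoms $Vc$. Any other inner neighbor would have a matched nonradial bond. This bond could replace $e$, which would put its atom in $Vp$. Finally, $e$ lies along an edge of the tetrahedron $Vc$. So $\sigma_e$ is a symmetry of this tetrahedron, normalizes $V$, and preserves every $V$-orbit on the diagonals. Since $\nu$ is $V$-invariant and takes both signs, alternative 2 holds. ∎

**Lemma I.** *If a flat carrier or a spatial atom other than $0$ is settled, then all atoms are settled.*

*Proof.* Let $S$ be the set of atoms that are settled together with all their neighbors. It is nonempty by Lemmas D and G. Let $a\in S$ be inner and let $b\in N(a)$.

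If $b$ is a leaf, then $b\in S$. If $b$ is flat, Lemma D gives $b\in S$, because its neighbor $a$ is settled. If $b\ne0$ is spatial, use Lemma G. If $b=0$ is spatial, apply Lemma H to a nonradial bond at $a$. Alternative 2 is excluded since $a$ is settled. Both bond graphs are connected, so $S$ contains all atoms. ∎

## D Proof of Theorem 1

By stability and connectedness, every color of one molecule occurs in the other. Assume that no rotation settles all atoms. By Lemmas B, E, and I there is then no flat carrier, so every flat atom is regular. This proves case 2 of the theorem.

By Lemma I, no rotation settles a spatial atom other than $0$. Lemma A, applied to the lines through $0$, therefore gives the first of the following statements. The second follows by composing two instances of the first.

- **(M1)** If $e\in X$ and $e'\in X'$ are nonradial bonds of one color at spatial atoms, then the *improper* orthogonal map from $e$ to $e'$ carries mesh to mesh.
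- **(M2)** If two such bonds belong to the same molecule, then the *rotation* between them carries mesh to mesh.

We construct an improper map $h$ that settles all inner atoms.

*Start.* If $0$ is not an inner atom, take any map $h$ from (M1). Otherwise let $c$ be an inner neighbor of $0$. A regular atom has $0$ on its normal line, since its neighbors have equal norms. So a regular atom other than $0$ has no radial bond, and $c$ is spatial.

Match a nonradial bond $e$ at $c$ by a rotation. Since $c$ is not settled, alternative 2 of Lemma H holds. The map $h=\sigma_e$ settles $0$, and it settles $c$ by (M1). By (M2), the group $V$ permutes the meshes at $Vc$ in each molecule. As $h$ normalizes $V$, it settles all inner neighbors of $0$.

*Step.* Let $h$ settle a spatial atom $a\neq0$, and let $b\ne0$ be an inner neighbor of $a$. The bond $e=(a,b)$ is nonradial. Otherwise $b$ would be spatial, and for any nonradial bond $y$ at $a$, the rotation $h\sigma_y$ would settle $b$ by Lemma F.3. If $b$ is spatial, (M1) now shows that $h$ settles it.

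If $b$ is regular, then $h$ or the rotation $h\sigma_e$ settles $b$, by Lemma A. Suppose the rotation does. It leaves some bond $f$ of $X$ at $a$ unmatched. This bond is nonradial, since a radial bond at $a$ is determined by its color. By Lemma D, the rotations of the polygon about $0b$ carry $f$ to bonds of $X$ with the same color. By (M2), they carry the mesh of $a$ to the meshes of the other neighbors. All bonds at $b$ thus have one color, so $\sigma_e$ preserves its mesh.

In either case $h$ settles $b$. By (M1) it also settles the neighbors of $b$, which are spatial. By induction $h$ settles all inner atoms, so it is a congruence.

*Case 1 of the theorem.* We show that $X$ has a nontrivial rotational symmetry. By (M2) and Lemma I, applied to two copies of $X$, it suffices to find two distinct spatial atoms of one color. If $0$ is inner, $Vc$ provides them.

Otherwise take two interacting spatial atoms $a,b$, and a nonradial bond $y$ at $a$ whose line misses $b$. The rotation $h\sigma_y$ matches $y$ and does not settle $b$, so $b\notin P_y$. It also matches a bond at $b$ that is skew to $y$. Hence $\sigma_yb\ne b$ is an atom of $X$ with the color of $b$. ∎

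## E Proof of Theorem 2

The first assertion is the invariance of (2). For the converse it suffices to treat nonradial bonds. Indeed, after reversal a radial bond is at an atom $a\neq0$. This atom has a nonradial bond, and the radial bond is determined by $a$ and its color.

Call a nonradial bond *bad* if the rotation to some bond of the same color fails to settle all atoms. By composing rotations, badness depends only on the color. Suppose that bad bonds exist, and superimpose two molecules by such a failing rotation. Then every matched nonradial bond is bad, and by Lemma I no atom other than $0$ is settled. For a matched nonradial bond $e$ at an atom $a$ we obtain three facts.

**(B1)** By Lemma A, the two meshes of $a$ are mirror images under $\sigma_e$. The unmatched bonds at $a$ form a nonempty set, which $\sigma_e$ permutes without fixed elements. Any plane containing them is parallel to the normal of $P_e$.

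**(B2)** Let $b\ne0$ be near $a$ and off the line of $e$. Since $b$ is spatial, it has a bond skew to $e$, so it is a common atom with a common color. By Lemma F, its unmatched bonds lie in the plane through $b$ and $e$, and this plane misses $0$.

**(B3)** The set $N(a)$, with its atom colors, is invariant under $\sigma_y$ for every nonradial bond $y$ at $a$. To see this, note that any rotation matching a nonradial bond at $a$ matches $N(a)$ with its atom colors. This follows from Lemma C for neighbors on the line of that bond, and from Lemma F.2 for the others. Apply it to the rotation $\sigma_e\sigma_y$ and compare with (B1).

Fact (B3) concerns a single molecule and holds at every atom with a bad bond.

Now choose a bad bond $e=(c_0,a)$ with $|a|$ maximal, and match it by a failing rotation. As $|c_0|\le|a|$, the bond $e$ is not perpendicular to $0a$. The reflections in (B3) generate a dihedral group $D$ of order $2k\ge4$. The orbit $c_0,\dots,c_{k-1}$ is a regular polygon around the line $0a$, and its plane misses $a$. For even $k$, the atom $c_{k/2}\in P_e$ would contradict (B2). So $k$ is odd. Each $c_j$ has the color of $c_0$, so it has a bad bond and satisfies (B3).

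*The polygon is a triangle.* The plane $Q=ac_0c_1$ misses $0$. It is not perpendicular to $0c_1$, since $|c_0|=|c_1|$. So no nontrivial rotation about $0c_1$ preserves $Q$. By (B3), the atom $c_1$ therefore has a nonradial bond $f$ outside $Q$.

Every such $f$ is skew to $e$ and thus matched. By (B2) for $f$, and (B1) at $a$ and $c_0$, the planes $(a,f)$ and $(c_0,f)$ are both parallel to the normal of $P_e$. These planes are distinct, so $f$ has this normal direction and lies on the line $c_1c_{-1}$.

The reflection $\sigma=\sigma_{(a,c_1)}$ carries $f$ to a nonradial bond on the line $c_1c_3$. By the above, this line lies in $Q$ or equals $c_1c_{-1}$. As $k$ is odd, $k=3$.

*The four atoms form a regular tetrahedron.* The nonradial bonds at $c_1$ lie in $Q\cup c_1c_2$, and also in the image of this set under $\sigma$. So they lie on the lines $c_1a$, $c_1c_0$, and $c_1c_2$. The unmatched ones lie on the first two. Neither of these is perpendicular to $f$, so $\sigma_f$ reverses neither. By (B1), $\sigma_f$ exchanges them.

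Both lines thus make an angle of $60^\circ$ with $c_1c_2$, and $a,c_0,c_1,c_2$ form a regular tetrahedron. Moreover, $\sigma_fa=c_0$, so its center is $0$. By (B3), the four atoms have one color and are pairwise bonded.

*There are no further atoms, except possibly $0$.* Every nonradial bond at $a$ has a $D$-image in $P_e$. The bond in that position is matched by (B1), hence bad. By the argument above, it is an edge of a regular tetrahedron with vertex $a$ and center $0$. The plane $P_e$ contains two such edges, and (B2) excludes the one different from $e$. So $a$ has exactly three nonradial bonds. By (B2), a radial bond at $a$ can only lead to $0$. The same holds for the $c_j$, which have the same color.

If the four atoms are bonded to $0$, then Lemma H shows that $0$ has no other neighbors. The molecule is thus a regular tetrahedron of equal atoms, possibly with its center, and all pairs are bonded. By its threefold symmetry, the nonradial bonds at $a$ have one color. Then $\sigma_e$ preserves the mesh of $a$, which contradicts (B1). ∎

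## F Proof of Theorem 3

We use the following form of the Stone–Weierstrass theorem. Let $\mathcal A$ be an algebra of continuous real functions on a compact space. Its closure contains every continuous function that agrees at any two points not separated by $\mathcal A$, and that vanishes wherever all of $\mathcal A$ vanishes.

The embeddings (3) are continuous on $K$. Two given molecules involve only finitely many shapes of tuples, and continuous invariant filters can take arbitrary values on these shapes. By induction on $t$, some network therefore makes $\boldsymbol m^t$ a one-hot encoding of $\chi_t$ on both molecules. Running networks in parallel shows that the two families below are algebras.

*Energies.* The functions $(X,a)\mapsto U(\sum_c\boldsymbol m^L_{ca})$ contain the constants and separate atoms of different colors. In part 1, the colors for the cutoff graph determine those for the subgraph given by $r$. This follows by induction, since types and distances identify the messages of the subgraph.

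By Theorem 1, atoms that are not separated belong to molecules related by an isometry that preserves types. In part 2 this isometry can be chosen proper, by Theorem 2. For a target $E^*$, the function $(X,a)\mapsto E^*(X)/n$ is thus in the closure. Summing over $a$ proves the claim.

*Forces.* Write $u_{ca}=u(|c-a|)$. For a target $\boldsymbol F^*$ set

$$M_a=\sum_cu_{ca}\,(c-a)(c-a)^\top,\qquad \varphi(X,c,a)=u_{ca}\,(c-a)^\top M_a^{-1}\boldsymbol F^*_a .$$

Every atom is spatial, so $M_a$ is invertible and $\varphi$ is continuous. We have $\sum_c\varphi(X,c,a)(c-a)=\boldsymbol F_a^*$.

The function $\varphi$ vanishes on pairs that are not bonded. By Theorem 2, it takes equal values on bonds of equal color. The functions $(X,c,a)\mapsto\boldsymbol w^\top\boldsymbol m^L_{ca}$ separate different colors and have no common zero on bonds. Hence they approximate $\varphi$ uniformly. ∎

## G Proof of Proposition 1

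Except in part 3, let exactly the pairs in (1) interact.

*Parts 1 and 5.* Changing the torsion of a four-atom chain preserves all one-hop messages. Now subdivide its middle bond by two further atoms. No message then contains both end atoms, so changing the torsion preserves all two-hop messages as well.

*Part 2.* Take a planar zigzag of five atoms and attach an atom outside the plane to each end. Reflect one of these two atoms in the plane. This changes the distance between them. No message contains both, so every tuple stays congruent up to reflection.

*Part 4.* Place six leaves at unit distance on three lines through a central atom. Let the directions of the lines have pairwise inner products $1/3$ in one molecule and $-1/3$ in the other. The product of the three inner products distinguishes the molecules. All bonds at the center see the same angles, and a star has no two-hop messages. Examples of this kind are known for distance-based models [6].

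*Part 3.* Bond a central atom to the vertices of a regular tetrahedron around it. Attach twelve leaves that form one $\mathsf T$-orbit, three to each vertex. Give the three $V$-orbits of leaves the new types 1, 2, 3, and obtain $X'$ by exchanging types 2 and 3.

We claim that coloring bonds by the types of their endpoints is stable. The group $V$ acts transitively on each color class within a molecule, and the one-hop messages agree in $X$ and $X'$. For a bond to or from the center, the threefold rotation about it preserves all shapes. Each of its orbits of leaves contains every type once, in both molecules, so the two-hop messages agree. If only bonded atoms interact, no two-hop message joins two leaf bonds. This proves the claim.

If the leaves are not on mirror planes of the tetrahedron, any congruence lies in $\mathsf T$. It then permutes the three $V$-orbits cyclically and cannot exchange just two of them. So $X$ and $X'$ are not congruent.

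To realize this with cutoffs, take unit bond lengths, tetrahedral angles, and a slight twist away from the staggered position. All other distances then exceed $1.6$. With $c_{\rm emb}=1.05$ and $c_{\rm emb}\le c_{\rm int}\le1.5\,c_{\rm emb}$, exactly the bonded atoms interact.

*The chiral example.* Use the same construction, with the interactions in (1), and place the leaves on the extensions of the tetrahedron's edges beyond the vertices. Then $X'$ is a mirror image of $X$. All four vertices have one handedness in $X$ and the opposite one in $X'$, so there is no proper congruence.

Only the messages between leaf bonds remain to be checked. A leaf bond $e$ of type 1 is coplanar with every leaf bond of type 2 or 3. The reflection $\sigma_e$ exchanges these two types, and it preserves the proper congruence class of every coplanar quadruplet. So $e$ receives the same messages in both molecules. The other two types follow after applying an element of $\mathsf T$ to $X'$. ∎
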